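# For which noise are minimizers of the Onsager–Machlup functional strong posterior modes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inverse problems with a Gaussian prior and infinitely many measurements. The measurement errors are independent and identically distributed, with a positive density of finite Fisher information. We determine for which noise densities maximum a posteriori estimation coincides with Tikhonov–Phillips regularization. On an infinite-dimensional Hilbert space, it does so almost surely for all Gaussian priors and all Lipschitz forward mappings if and only if the score of the noise is sub-Gaussian. The forward mapping need not be smoothing, and the likelihood may be unbounded on every ball. On $\ell^q$, $1<q<\infty$, the same holds if and only if the score is sub-Gaussian and $q\le2$. In every remaining case, including white Gaussian noise with $q>2$, we construct a Lipschitz problem whose Onsager–Machlup functional almost surely has a minimizer although the posterior has no strong mode.

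## 1 Introduction

A maximum a posteriori (MAP) estimate summarizes a posterior distribution by a most likely point. In practice it is computed by minimizing a Tikhonov–Phillips functional, the sum of the negative log-likelihood and a penalty that comes from the prior. In infinite dimensions there is no Lebesgue density to justify this. Dashti, Law, Stuart, and Voss [6] therefore defined strong modes as the centers of small balls of asymptotically maximal probability. Helin and Burger [9] introduced a weaker notion, and a classification of such notions is given in [10]. The question is whether the minimizers are modes.

For Gaussian priors, the approach of [6] was developed further by Kretschmann [12] for Hilbert spaces and by Klebanov and Wacker [11] for diagonal priors on $\ell^q$. Lambley [14] gave a positive answer on every separable Banach space, for continuous negative log-likelihoods with a subquadratic lower bound. See [15, Section 4] for a recent account. For general measures, weak modes need not be strong [16], [2, Example B.5].

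Our starting point is [12], which studies the limit case of infinite-dimensional data. It treats Gaussian and Laplacian noise and proposes the study of other noise models. With infinitely many measurements the log-likelihood is a random series, and its continuity is a real restriction. It is obtained in [12] from smoothing conditions on the forward mapping. For a linear operator and white noise, the condition is the Hilbert–Schmidt property, which excludes both the identity and the planar Radon transform on $L^2$. The posterior exists without such a condition, and minimizers can exist too. Nickl, van de Geer, and Wang [18] prove their existence for a class of nonlinear problems with white noise, and describe their interpretation as MAP estimates as formal.

This leaves two questions. Is smoothing needed, and which property of the noise is responsible for the coincidence of minimizers and modes?

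### 1.1 Contributions

We answer both questions for independent, identically distributed noise with density $p$. Smoothing is not needed, and the decisive property is that the score $-p'/p$ is sub-Gaussian under $p$.

Under this condition, we prove that strong modes exist almost surely and are exactly the minimizers. This holds for every Gaussian prior on a Hilbert space or on $L^q$, $1<q\le2$. It also holds on arbitrary separable Banach spaces if the small ball exponent of the prior grows at most polynomially.

We then prove a converse. If the score is not sub-Gaussian, or if the parameter space is $\ell^q$ with $q>2$, there is a Lipschitz problem in which the minimizers exist and are weak modes, but no strong mode exists. Hence the geometry of the parameter space, which plays no role for continuous likelihoods [14], matters for infinite-dimensional data.

### 1.2 Organization of this paper

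Section 2 states the main result and proves its positive part. Section 3 constructs the posteriors without a strong mode, and Section 4 discusses specific noise models. Appendices A and B contain the technical proofs from Sections 2 and 3.

## 2 Variational characterization of maximum a posteriori estimates

### 2.1 Modes and the Onsager–Machlup functional

Let $(X,\|\cdot\|)$ be a separable Banach space with open balls $B_\varepsilon(x)$.

**Definition 2.1.** Let $\mu$ be a Borel probability measure on $X$ with full support. A point $\hat x$ is a *strong mode* if
$$\lim_{\varepsilon\to0}\frac{\mu(B_\varepsilon(\hat x))}{\sup_{x\in X}\mu(B_\varepsilon(x))}=1.$$
It is a *weak mode* if $\limsup_{\varepsilon\to0}\mu(B_\varepsilon(x))/\mu(B_\varepsilon(\hat x))\le1$ for every $x\in X$. A real function $I$ on the space of shifts under which $\mu$ is quasi-invariant is an *Onsager–Machlup functional* if
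$$\lim_{\varepsilon\to0}\frac{\mu(B_\varepsilon(h_1))}{\mu(B_\varepsilon(h_2))}=e^{I(h_2)-I(h_1)}$$
for all $h_1,h_2$ in this space.

### 2.2 Bayesian set-up

We observe $y_k=F_k(u)+\eta_k$, $k\in\mathbb N$, where the noise is independent of $u$.

**Assumption 2.2.**

1. The prior $\mu_0$ is a centered Gaussian measure on $X$ with full support.
2. The $\eta_k$ are independent with a common density $p$, which is positive and locally absolutely continuous. The *score* $s:=-p'/p$ satisfies $\int s^2p<\infty$.
3. The forward mapping $F=(F_k)_k\colon X\to\ell^2$ is continuous.

Let $(E,|\cdot|)$ be the Cameron–Martin space of $\mu_0$. Its closed unit ball $K$ is compact in $X$. We use the standard facts on Gaussian measures from [5]. In particular, Anderson's inequality $\mu_0(B_\varepsilon(x))\le\mu_0(B_\varepsilon(0))$ holds for all $x\in X$. For $h\in E$, the ratio $\mu_0(B_\varepsilon(h))/\mu_0(B_\varepsilon(0))$ is at least $e^{-|h|^2/2}$ and converges to this value as $\varepsilon\to0$.

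Let $\nu$ be the law of the noise on $\mathbb R^{\mathbb N}$. By Shepp's theorem [19], the translate of $\nu$ by $z$ is equivalent to $\nu$ if $z\in\ell^2$, and singular otherwise. So $\ell^2$ is the natural target space for $F$. For $z\in\ell^2$, the log-density of the translate is the $\nu$-almost surely convergent series
$$\Lambda(z,y):=\sum_{k=1}^\infty\log\frac{p(y_k-z_k)}{p(y_k)}.\tag{2.1}$$
We set $\Lambda=0$ where the series diverges, and we use the same notation for finitely many coordinates.

Probabilities and expectations over $y$ refer to $\nu$. By equivalence, a statement that holds for almost every $y$ holds almost surely under every true parameter.

Put $H(u):=\Lambda(F(u),y)$. By Fubini's theorem, $\int e^H\,d\mu_0\in(0,\infty)$ for almost every $y$. The posterior and the Tikhonov–Phillips functional are
$$\mu^y(du)\propto e^{H(u)}\mu_0(du),\qquad I(h):=\tfrac12|h|^2-H(h)\quad(h\in E),$$
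and we set $I=\infty$ outside $E$. The quantity
$$M_\varepsilon(x):=\frac1{\mu_0(B_\varepsilon(0))}\int_{B_\varepsilon(x)}e^H\,d\mu_0$$
equals $\mu^y(B_\varepsilon(x))$ up to a factor independent of $x$. Consequently, if
$$\lim_{\varepsilon\to0}M_\varepsilon(x)=e^{-I(x)}\quad\text{for all }x\in X,\tag{2.2}$$
then $I$ is the Onsager–Machlup functional of $\mu^y$ and its minimizers are exactly the weak modes.

**Definition 2.3.** The score is *sub-Gaussian* if $\int e^{cs^2}p<\infty$ for some $c>0$. Since $\int sp=0$, this is equivalent to the existence of $\kappa>0$ with
$$\int e^{\lambda s}p\le e^{\kappa^2\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.\tag{2.3}$$

The noise itself may have heavy tails. For example, the Cauchy density has a bounded score.

### 2.3 Main result

**Theorem 2.4.** *Let $p$ be as in Assumption 2.2 and let $X=\ell^q$, $1<q<\infty$.*

1. *Suppose that the score is sub-Gaussian and $q\le2$. Then, for every prior as in Assumption 2.2, every Lipschitz mapping $F\colon X\to\ell^2$, and almost every $y$, relation (2.2) holds, $I$ has a minimizer, and the minimizers of $I$ are exactly the strong modes of $\mu^y$.*
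2. *In every other case there are such a prior and a bounded Lipschitz mapping $F\colon X\to\ell^2$ with the following property. For almost every $y$, relation (2.2) holds and $I$ has a minimizer, but $\mu^y$ has no strong mode.*

We prove the first part under more general conditions.

**Assumption 2.5.** There are $C_F>0$ and $\omega\ge1$ such that
$$\|F(u)-F(v)\|_2\le C_F(1+\|u\|+\|v\|)^\omega\|u-v\|\quad\text{for all }u,v\in X,$$
and one of the following holds.

(a) We have $\omega=1$, and for some $c>0$,
$$\Big\|\frac{u+v}2\Big\|^2+c\|u-v\|^2\le\frac{\|u\|^2+\|v\|^2}2\quad\text{for all }u,v\in X.\tag{2.4}$$

(b) For some $\beta>0$, we have $\omega<1+2/\beta$ and $-\log\mu_0(B_\varepsilon(0))=O(\varepsilon^{-\beta})$ as $\varepsilon\to0$.

**Theorem 2.6.** *Let Assumptions 2.2 and 2.5 hold, and let the score be sub-Gaussian. Then the following holds for almost every $y$.*

1. *The series defining $H$ converges uniformly on bounded subsets of $E$, and $I$ has a minimizer.*
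2. *Relation (2.2) holds, and for every nonempty closed set $A\subseteq X$,*
$$\limsup_{\varepsilon\to0}\,\sup_{x\in A}M_\varepsilon(x)\le\exp\big(-\inf_AI\big).\tag{2.5}$$
3. *The strong modes of $\mu^y$, its weak modes, and the minimizers of $I$ coincide.*

Inequality (2.4) holds in Hilbert spaces. It holds in $L^q$ and $\ell^q$, $1<q\le2$, with $c=(q-1)/4$ [3]. Thus Theorem 2.6 contains the first part of Theorem 2.4.

The modes are also stable as the resolution of the measurement increases.

**Corollary 2.7.** *In the setting of Theorem 2.6, let $I_n$ be the functional obtained by keeping only the first $n$ terms of (2.1). For almost every $y$, each $I_n$ has a minimizer. Every sequence of such minimizers is relatively compact in $X$, and its cluster points are strong modes of $\mu^y$.*

The corollary is proved in Appendix A.

### 2.4 Proof of the positive part

The proofs in [6, 11, 12, 14] replace the likelihood on a small ball by its value at the center. This is not possible here, see Example 4.1. We proceed in two steps.

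1. We bound the posterior mass of a ball with arbitrary center by an average over the ball centered at the origin.
2. We control these averages by chaining simultaneously over Cameron–Martin shifts and over the radius.

Write $\gamma_\varepsilon:=\mu_0(\,\cdot\mid B_\varepsilon(0))$, and let $\gamma_0$ be the Dirac measure at $0$.

**Proposition 2.8.** *Let $G\colon X\to\mathbb R$ be measurable, $x\in X$, $\varepsilon>0$, and $t\in(0,1)$. Let $\Gamma\colon X\to\mathbb R\cup\{\infty\}$ be $\gamma_\varepsilon$-integrable, and suppose that*
$$G(\xi+h)-\tfrac{1-t}2|h|^2\le\Gamma(\xi)$$
*whenever $\xi\in B_\varepsilon(0)$, $h\in E$, and $\xi+h\in B_\varepsilon(x)$. Then*
$$\int_{B_\varepsilon(x)}e^G\,d\mu_0\le\mu_0(B_\varepsilon(0))\exp\Big(\int\Gamma\,d\gamma_\varepsilon\Big).$$

The proof combines Anderson's inequality with the derivation of infimal convolution inequalities from the Prékopa–Leindler inequality, due to Maurey [17] and Bobkov and Ledoux [4].

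*Proof.* Set
$$f=\mathbf 1_{B_\varepsilon(0)}e^{-t\Gamma/(1-t)},\qquad g=\mathbf 1_{B_\varepsilon(x)}e^G,\qquad w=\mathbf 1_{B_\varepsilon(tx)}.$$
If $\xi\in B_\varepsilon(0)$ and $\xi+h\in B_\varepsilon(x)$, then $\xi+th\in B_\varepsilon(tx)$. So these functions satisfy the hypothesis of the Gaussian Prékopa–Leindler inequality, Lemma A.1. Together with the inequalities of Anderson and Jensen, it gives
$$\mu_0(B_\varepsilon(0))\ge\int w\,d\mu_0\ge\mu_0(B_\varepsilon(0))^{1-t}\,e^{-t\int\Gamma\,d\gamma_\varepsilon}\Big(\int g\,d\mu_0\Big)^t.$$
Rearranging proves the claim. ∎

For given $y$, call $\xi\in X$ *regular* if the series defining $H$ converges uniformly on $\xi+RK$ for every $R$. In this case $H(\xi+\cdot)$ is continuous on each $RK$ in the norm of $X$. Let $H^{[m]}:=\max\{H,-m\}$. For regular $\xi$ put
$$\Delta_{R,m}(\xi):=\sup_{|h|\le R}\big|H^{[m]}(\xi+h)-H^{[m]}(h)\big|,\qquad\Theta_R(\xi):=\sup_{|h|>R}\Big(H(\xi+h)-\tfrac18|h|^2\Big)_+ .$$
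Set both equal to $\infty$ at all other $\xi$.

**Proposition 2.9.** *Under the assumptions of Theorem 2.6, the following holds for almost every $y$. The origin and $\mu_0$-almost every point are regular, and*
$$\lim_{\varepsilon\to0}\int\Delta_{R,m}\,d\gamma_\varepsilon=0\quad(R,m\in\mathbb N),\qquad\lim_{R\to\infty}\,\sup_{0\le\varepsilon\le1}\int\Theta_R\,d\gamma_\varepsilon=0.\tag{2.6}$$

The proof is in Appendix A.

*Proof of Theorem 2.6.* Fix $y$ as in Proposition 2.9. Then $I$ is lower semicontinuous on each compact set $RK$. The second limit in (2.6), with $\varepsilon=0$, shows that $I(h)\ge\frac38|h|^2-1$ for large $|h|$. This proves the first statement.

Let $x\in A$, $t\le\frac12$, $\xi\in B_\varepsilon(0)$, and $\xi+h\in B_\varepsilon(x)$. Then $\operatorname{dist}(h,A)\le2\varepsilon$, and
$$H(\xi+h)-\tfrac{1-t}2|h|^2\le\begin{cases}-\min\{I(h),m\}+\frac t2R^2+\Delta_{R,m}(\xi),&|h|\le R,\\[2pt]-\frac18R^2+\Theta_R(\xi),&|h|>R.\end{cases}$$
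Let $i_{R,\varepsilon}$ be the infimum of $I$ over $\{h\in RK:\operatorname{dist}(h,A)\le2\varepsilon\}$. Applying Proposition 2.8 and letting $t\to0$ yields
$$\log\sup_{x\in A}M_\varepsilon(x)\le-\min\{i_{R,\varepsilon},\,m,\,R^2/8\}+\int(\Delta_{R,m}+\Theta_R)\,d\gamma_\varepsilon .$$
By compactness and lower semicontinuity, $\liminf_{\varepsilon\to0}i_{R,\varepsilon}\ge\inf_AI$. We let $\varepsilon\to0$ and then $R,m\to\infty$. By (2.6), this gives (2.5).

Now let $h\in E$, and let $\hat h$ be the associated measurable linear functional. By symmetry, $\int\hat h\,d\gamma_\varepsilon=0$. We use $e^H\ge e^{H^{[m]}}-e^{-m}$, Anderson's inequality, the Cameron–Martin formula, and Jensen's inequality to obtain
$$M_\varepsilon(h)+e^{-m}\ge e^{-|h|^2/2}\int e^{H^{[m]}(\xi+h)-\hat h(\xi)}\gamma_\varepsilon(d\xi)\ge\exp\Big(-I(h)-\int\Delta_{R,m}\,d\gamma_\varepsilon\Big)$$
for $R\ge|h|$. Hence $\liminf_{\varepsilon\to0}M_\varepsilon(h)\ge e^{-I(h)}$. Together with (2.5) for $A=\{x\}$, this proves (2.2).

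Finally, (2.2) and (2.5) with $A=X$ give $\sup_xM_\varepsilon(x)\to e^{-\min I}$. The ratio in the definition of a strong mode therefore converges to $e^{\min I-I(\hat x)}$, which proves the third statement. ∎

## 3 Posterior distributions without a strong mode

We now prove the second part of Theorem 2.4. Throughout this section, $1<q<\infty$, and either $q>2$ or the score is not sub-Gaussian.

### 3.1 Fitting the noise on a small scale

The building block is a finite-dimensional problem that is arbitrarily small and can nevertheless gain a fixed amount of likelihood by fitting the noise.

**Proposition 3.1.** *For every $\delta>0$ there are integers $d,N$, a nondegenerate centered Gaussian measure $\gamma$ on $\mathbb R^d$, a finite subset $V$ of its Cameron–Martin unit ball, and a mapping $G\colon\ell^q_d\to\ell^2_N$ such that*
$$\int\|v\|_q\,\gamma(dv)\le\delta,\qquad\operatorname{Lip}G\le\delta,\qquad\sup\|G\|_2\le\delta,$$
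*and such that, with probability at least $1-\delta$,*
$$\sup_{v\in\mathbb R^d,\ 0\le\tau\le1}\Lambda(\tau G(v),y)\le5,\qquad\max_{v\in V}\Lambda(G(v),y)\ge3.\tag{3.1}$$

The proof is in Appendix B. We will switch on this gain only where an additional high-dimensional variable has a large norm. Typical points of a suitable small ball satisfy this condition, while points of moderate Cameron–Martin norm do not. The gain is then visible in the small ball probabilities but not in the minimum of $I$.

### 3.2 Set-up

We split the coordinates of $\ell^q$ into consecutive blocks
$$u^n=(v_n,f_n,w_n)\in\mathbb R^{d_n}\times\mathbb R\times\mathbb R^{D_n}.$$
All the variables $v_n,f_n,w_n$ are independent under the prior. Let $m_n$ be the total dimension of the first $n$ blocks, and let $\mu_0^{\le n}$ be their joint law. Put
$$a_1=1,\qquad a_{n+1}=\frac{a_n}{1024\,m_n},\qquad\theta_n=2^{-n-1},\qquad\delta_n=2^{-n}\theta_na_n .$$
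Block $n$ is constructed in three steps.

(i) Apply Proposition 3.1 with $\delta_n$. This gives the law of $v_n$, a set $V_n$, and a mapping $G_n$, to which we assign the next unused data coordinates $y^n$. Let $f_n\sim\mathcal N(0,a_n^2)$, and put
$$\chi_n(f):=\Big(1-\frac{|f-a_n|}{\theta_na_n}\Big)_+ .$$

(ii) By continuity, we can choose a deterministic $\rho_n\in(0,a_n/2]$ such that the following event has probability at least $1-2\delta_n$: the bounds (3.1) hold, and there is $v_n^*\in V_n$ with
$$\Lambda(\chi_n(f)G_n(v),y^n)\ge2\quad\text{whenever }\|v-v_n^*\|\le\rho_n\text{ and }|f-a_n|\le\rho_n.\tag{3.2}$$

(iii) Let $w_n$ have $D_n$ independent centered Gaussian coordinates of equal variance, normalized by $\mathbb E\|w_n\|^q=(2a_n)^q$. Let $\xi'$ collect all coordinates of the first $n$ blocks except $w_n$, and put
$$S_n:=\{\|\xi'\|\le\rho_n,\ \|w_n\|\ge a_n/2\}.$$
Choose $D_n$ so large that
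$$\|w_n\|\ge a_n/8\ \Longrightarrow\ |w_n|^2\ge40,\qquad\text{and}\qquad\mu_0^{\le n}\big(S_n\mid B_{a_n}(0)\big)\ge1-\tfrac1n.\tag{3.3}$$

We check that this is possible. The Cameron–Martin norm satisfies $|w_n|\ge c_qD_n^{\min\{1/2,1/q\}}\|w_n\|/a_n$, which gives the first condition. For the second, $B_{a_n}(0)\setminus S_n$ is contained in $\{\|w_n\|^q<a_n^q-\rho_n^q\}$. On the other hand, $B_{a_n}(0)$ contains
$$\{\|\xi'\|<\rho_n/2\}\cap\{\|w_n\|^q<a_n^q-(\rho_n/2)^q\}.$$
The ratio of the two probabilities tends to zero as $D_n\to\infty$ by Cramér's theorem. Indeed, $\|w_n\|^q$ is an average of $D_n$ independent variables with a fixed law, and its rate function is finite and strictly decreasing on $(0,(2a_n)^q]$.

Block $n$ has expected norm at most $4a_n$. Hence the product of the block laws is a centered Gaussian measure $\mu_0$ on $\ell^q$ with full support. Define $F=(F^1,F^2,\dots)$ by
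$$F^n(u):=\chi_n(f_n)\,\min\big\{1,(4\|w_n\|/a_n-1)_+\big\}\,G_n(v_n).$$
Then $\sup\|F^n\|_2\le2^{-n}$ and $\operatorname{Lip}F^n\le3\cdot2^{-n}$. So $F$ is bounded and Lipschitz.

We will also need that later blocks hardly affect small ball probabilities:
$$\mu_0(B_\varepsilon(0))\ge\tfrac12\,\mu_0^{\le n}(B_\varepsilon(0))\quad\text{for }\varepsilon\ge a_n/8.\tag{3.4}$$
The blocks after the $n$th have total expected norm at most $8a_{n+1}\le\varepsilon/(16m_n)$. Their norm is thus below $\varepsilon/(4m_n)$ with probability at least $3/4$. Shrinking a centered ball in $\mathbb R^{m_n}$ by the factor $1-1/(4m_n)$ retains at least $3/4$ of its Gaussian measure, because the density decreases along rays. This proves (3.4).

### 3.3 Small ball probabilities of the posterior

*Proof of the second part of Theorem 2.4.* By the Borel–Cantelli lemma, for almost every $y$ there is $n_0$ such that the event in (ii) occurs for all $n\ge n_0$. Fix such a $y$. Constants may depend on it.

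The functions $L_n(u):=\Lambda(F^n(u),y^n)$ are bounded and continuous, and $L_n\le5$ for $n\ge n_0$. Moreover, $L_n$ vanishes unless both $\|w_n\|>a_n/4$ and the event
$$W_n:=\{|f_n-a_n|<\theta_na_n\}$$
occurs. Every $u\in E$, and $\mu_0$-almost every $u$, lies in only finitely many $W_n$. At these points $H=\sum_nL_n$ is a finite sum. Let $M^n_\varepsilon$ be defined like $M_\varepsilon$, with $L_1+\dots+L_n$ in place of $H$.

*Step 1: Relation (2.2) holds on $E$.* Suppose that the $f_k$-coordinate of $x$ has modulus at most $a_k/4$. Given all other coordinates of $u$, the condition $u\in B_\varepsilon(x)$ restricts $f_k$ to an interval centered at that coordinate of $x$. If this interval meets the window defining $W_k$, it contains $[a_k/4,3a_k/4]$. So the conditional probability of $W_k$ is at most $C\theta_k$, for every $\varepsilon$.

For $k\ge n_0$ we have $|e^{L_k}-1|\le e^5\mathbf 1_{W_k}$, and $L_1,\dots,L_{k-1}$ do not depend on $f_k$. Hence
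$$\big|M^k_\varepsilon(x)/M^{k-1}_\varepsilon(x)-1\big|\le C\theta_k .$$
The functions $e^{L_1+\dots+L_k}$ are dominated by $C\prod_j(1+e^5\mathbf 1_{W_j})$, which is integrable by independence. Thus $M^k_\varepsilon\to M_\varepsilon$ as $k\to\infty$. For $n\ge n_0$ we obtain
$$\big|M_\varepsilon(x)/M^n_\varepsilon(x)-1\big|\le C2^{-n}\quad\text{for all }\varepsilon>0,\tag{3.5}$$
provided that the $f_k$-coordinate of $x$ has modulus at most $a_k/4$ for all $k>n$.

Every $h\in E$ satisfies this condition for large $n$. For such $n$, continuity gives $M^n_\varepsilon(h)\to e^{-I(h)}$ as $\varepsilon\to0$. Letting $n\to\infty$ in (3.5) proves (2.2) at $h$.

*Step 2: Relation (2.2) holds outside $E$.* Let $x\notin E$. For small $\varepsilon$, choose $n$ with $a_n/8\le\varepsilon<a_{n-1}/8$, and let $x^{\le n}$ be the truncation of $x$ to the first $n$ blocks. We drop the constraint on the later blocks, integrate them out, and use (3.4). This gives
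$$M_\varepsilon(x)\le\frac C{\mu_0^{\le n}(B_\varepsilon(0))}\int_{B_\varepsilon(x^{\le n})}e^{G}\,d\mu_0^{\le n},\qquad G:=5\sum_{k<n}\mathbf 1_{\{\|w_k\|>a_k/4\}} .$$
Let $\|\xi\|<\varepsilon$, and suppose that the $k$th indicator equals $1$ at $\xi+h$. Then the $w_k$-component of $h$ has norm at least $a_k/8$. By (3.3), it follows that $G(\xi+h)\le|h|^2/8$. Proposition 2.8, applied to $\mu_0^{\le n}$ with $t=\frac12$, yields
$$M_\varepsilon(x)\le C\exp\Big(-\tfrac18\inf\big\{|h|^2:\|h-x^{\le n}\|<2\varepsilon\big\}\Big).$$
As $\varepsilon\to0$, we have $x^{\le n}\to x$. The sets $RK$ are closed and do not contain $x$, so the infimum tends to infinity.

*Step 3: The functional $I$ has a minimizer.* We have $I(h)=\sum_n\big(\frac12|h^n|^2-L_n(h)\big)$, and the $n$th term depends only on block $n$. For $n\ge n_0$ this term vanishes at $0$ and is nonnegative by (3.3). The remaining terms are continuous and coercive on finite-dimensional spaces. So $I$ has a minimizer $h^*$ supported on the blocks before $n_0$.

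*Step 4: There is no strong mode.* For $n\ge n_0$, let $x_n$ be obtained from $h^*$ by setting block $n$ equal to $(v_n^*,a_n,0)$. Then $|x_n|^2\le|h^*|^2+2$. For $\xi\in S_n$ we have:

- $L_n(x_n+\xi)\ge2$, by (3.2);
- $L_k(x_n+\xi)=0$ for $n_0\le k<n$, because $\rho_n<a_k/4$;
- $\sum_{k<n_0}L_k(x_n+\xi)=H(h^*)+o(1)$ uniformly in $\xi$, because $\rho_n\to0$.

The set $S_n$ is symmetric, and $\gamma_{a_n}(S_n)\ge1-2/n$ by (3.3) and (3.4). The Cameron–Martin formula and Jensen's inequality on $S_n\cap B_{a_n}(0)$ give
$$M^n_{a_n}(x_n)\ge\gamma_{a_n}(S_n)\exp\big(-\tfrac12|h^*|^2-1+H(h^*)+2-o(1)\big).$$
By (3.5), $\liminf_nM_{a_n}(x_n)\ge e\cdot e^{-\min I}$. For each fixed $x$, however, Steps 1 and 2 give $\lim_nM_{a_n}(x)\le e^{-\min I}$. Along the radii $a_n$, the ratio in the definition of a strong mode therefore has limit superior at most $1/e$ at every point. ∎

## 4 Noise models

### 4.1 Gaussian noise

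White Gaussian noise on a separable Hilbert space $Y$ fits our set-up after expansion in an orthonormal basis. Noise with covariance $Q$ is covered by replacing $F$ with $Q^{-1/2}F$. For a Hilbert parameter space and white noise, Theorem 2.6 applies to:

- every bounded linear operator into $Y$;
- every composition of such an operator with a Lipschitz mapping;
- every bounded quadratic mapping, such as autoconvolution on $L^2(0,1)$.

In comparison, [12] requires $F$ to be Lipschitz on bounded sets as a mapping into a space that is embedded in $Y$ by a Hilbert–Schmidt operator. Its growth condition concerns $F$ rather than the Lipschitz constants, so neither set of assumptions contains the other.

### 4.2 Laplacian noise

The Laplace density has a bounded score. After normalizing the noise variances, the conditions in [12] require $F$ to be Lipschitz into $\ell^1$. By Theorem 2.6, Lipschitz continuity into $\ell^2$ suffices. The following example shows that results for continuous likelihoods cannot give this.

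**Example 4.1.** Let $X=\ell^2$ with a diagonal prior, $F(u)=u$, and $p(t)=\frac12e^{-|t|}$. Then $H(u)=\sum_k(|y_k|-|y_k-u_k|)$.

Let $h$ be finitely supported and $0<\delta<1$. Almost surely, we can choose $n$ indices outside the support of $h$ with $|y_k|\ge1$. Adding $\delta n^{-1/2}\operatorname{sign}y_k$ at these indices moves $h$ by $\delta$ and increases $H$ by $\delta\sqrt n$. By (2.2), the prior averages of $e^H$ over small balls around a point of $E$ converge to the value of $e^H$ at that point. So the likelihood is almost surely essentially unbounded on every ball, and it has no continuous version.

### 4.3 Other noise

The Cauchy, Student, logistic, and Huber densities have bounded scores.

The sub-Gaussian property is also preserved when an arbitrary independent error is added. The new score is a conditional expectation of the old one, so Jensen's inequality preserves (2.3). This covers Gaussian noise with any additive, independent, identically distributed impulsive contamination.

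Finally, $p(t)\propto e^{-|t|^a}$ corresponds to $\ell^a$ data fitting and satisfies Assumption 2.2 for all $a>\frac12$. Here $|s(t)|=a|t|^{a-1}$, which is sub-Gaussian exactly when $1\le a\le2$. For $a>\frac12$ and $1<q<\infty$, regularization with $\ell^a$ data fitting is therefore strong MAP estimation for all Gaussian priors and Lipschitz forward mappings on $\ell^q$ if and only if
$$1\le a\le2\quad\text{and}\quad q\le2 .$$

## Conclusion

For Lipschitz inverse problems with Gaussian priors on Hilbert spaces, the coincidence of strong posterior modes and Tikhonov–Phillips solutions is decided by a one-dimensional condition on the noise density. No smoothing by the forward mapping is required. When the condition fails, or when the parameter space is $\ell^q$ with $q>2$, the Onsager–Machlup functional can describe the small balls around every fixed center and still miss the balls of largest probability. We have not determined the corresponding condition for dependent noise or for the smaller class of linear forward mappings.

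## Appendix A. Proofs of Section 2

The first lemma is a form of the Prékopa–Leindler inequality on Wiener space, cf. Feyel and Üstünel [8].

**Lemma A.1.** *Let $t\in(0,1)$, and let $f,g,w\ge0$ be measurable functions with*
$$w(u+th)\ge f(u)^{1-t}g(u+h)^te^{-t(1-t)|h|^2/2}\quad\text{for all }u\in X,\ h\in E.$$
*Then $\int w\,d\mu_0\ge(\int f\,d\mu_0)^{1-t}(\int g\,d\mu_0)^t$.*

*Proof.* Truncating all three functions at the same level, we may assume that they are bounded. Write $\mu_0$ as the law of $\sum_k\zeta_ke_k$, with independent standard normal $\zeta_k$ and an orthonormal basis $(e_k)$ of $E$. Condition on $(\zeta_k)_{k>n}$. The Prékopa–Leindler inequality in $\mathbb R^n$ and the identity
$$(1-t)|a|^2+t|b|^2-|(1-t)a+tb|^2=t(1-t)|a-b|^2$$
give the claim for the conditional expectations. These converge to the integrals as $n\to\infty$, by backward martingale convergence and the zero-one law. ∎

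For the rest of this appendix, the assumptions of Theorem 2.6 are in force.

**Lemma A.2.** *Let $z,z'\in\ell^2$, $d:=\kappa\|z-z'\|_2$, and $\Lambda^{[m]}:=\max\{\Lambda,-m\}$. For $t,m\ge0$,*
$$\mathbb P[\Lambda(z)>t]\le e^{-t},\qquad\mathbb P\big[|\Lambda^{[m]}(z)-\Lambda^{[m]}(z')|>td\big]\le2e^{m-t^2/2}.\tag{A.1}$$
*If $\|z\|_2,\|z'\|_2\le r$, then also*
$$\mathbb Ee^{-\Lambda(z)}\le e^{\kappa^2r^2},\qquad\mathbb P\big[|\Lambda(z)-\Lambda(z')|>td\big]\le4e^{\kappa^2r^2-t^2/4}.\tag{A.2}$$

*Proof.* We first show that
$$\int p(y-a)^\alpha p(y)^{1-\alpha}\,dy\le e^{\alpha(\alpha-1)\kappa^2a^2/2}\quad(a\in\mathbb R,\ \alpha>1).\tag{A.3}$$
The argument is the one used for Wang's shift Harnack inequality [21]. Its relation to sub-Gaussian scores is discussed in [1].

Let $f$ be smooth, bounded, and bounded away from zero, with bounded derivative. For $r\in[0,1]$ put $b=1+r/(\alpha-1)$ and $f_r=f(\cdot+(1-r)a)$. With expectations taken under $p$, let $g=f_r^b/\mathbb Ef_r^b$ and $N(r)=b^{-1}\log\mathbb Ef_r^b$. Integration by parts gives $\mathbb Eg'=\mathbb E[gs]$. The entropy inequality $\mathbb E[gW]\le\mathbb E[g\log g]+\log\mathbb Ee^W$ and (2.3) then yield
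$$N'=\frac{b'}{b^2}\mathbb E[g\log g]-\frac ab\mathbb E[gs]\ge-\frac{b'}{b^2}\log\mathbb Ee^{abs/b'}\ge-\frac{(\alpha-1)\kappa^2a^2}2 .$$
Integrating over $r$ gives
$$\mathbb Ef(\cdot+a)\le e^{(\alpha-1)\kappa^2a^2/2}\|f\|_{L^{\alpha/(\alpha-1)}(p)}.$$
By approximation this holds for all bounded measurable $f\ge0$, and (A.3) follows by duality.

By independence, translation, and Fatou's lemma, (A.3) implies
$$\mathbb E\exp\big(\alpha\Lambda(z)-(\alpha-1)\Lambda(z')\big)\le e^{\alpha(\alpha-1)d^2/2}.\tag{A.4}$$
The first bound in (A.1) is Markov's inequality. For the second, we may assume $t,d>0$. If $\Lambda^{[m]}(z)-\Lambda^{[m]}(z')>td$, then $\Lambda(z)>td-m$ and $\Lambda(z)-\Lambda(z')>td$. So the exponent on the left of (A.4) exceeds $\alpha td-m$. Markov's inequality with $\alpha=1+t/d$ bounds the probability of this event by $e^{m-t^2/2}$. Exchanging $z$ and $z'$ completes the proof of (A.1).

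The first bound in (A.2) is (A.4) for the pair $(0,z)$ with $\alpha=2$. It gives $\mathbb P[\Lambda(z)<-m]\le e^{\kappa^2r^2-m}$, and likewise for $z'$. The second bound follows from this and (A.1) with $m=t^2/4$. ∎

The next lemma provides nets for the shifts. Case (a) uses the standard treatment of ellipsoids in generic chaining [20, Chapter 2], and case (b) uses the argument of Kuelbs and Li [13].

**Lemma A.3.** *There are uniformly bounded finite sets $T_j\subset X$ with $\#T_j\le e^{C2^j}$, and mappings $\pi_j\colon K\to T_j$, $j\ge0$, such that*
$$\tau_n:=\sup_{h\in K}\sum_{j\ge n}2^{j/2}\|h-\pi_jh\|\quad\text{satisfies}\quad2^{n(\omega-1)/2}\tau_n\to0 .$$

*Proof.* In case (b), let $\varepsilon=2^{-j/\beta}$. The $\varepsilon$-balls around $2\varepsilon$-separated points of $2^{j/2}K$ are disjoint, and each has measure at least $e^{-C2^j}$. Hence $K$ has a net of mesh $2^{1-j/2-j/\beta}$ with at most $e^{C2^j}$ points. This gives $\tau_n\le C2^{-n/\beta}$, which suffices because $(\omega-1)/2<1/\beta$.

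In case (a), let $x_1,\dots,x_n\in E$ satisfy $\sum_k\langle x_k,h\rangle_E^2\le|h|^2$ for all $h\in E$. Let $\zeta_k$ be independent standard normal variables. Iterating (2.4) and comparing covariances gives
$$4c\sum_k\|x_k\|^2\le\mathbb E\Big\|\sum_k\zeta_kx_k\Big\|^2\le\int\|u\|^2\mu_0(du).$$
Thus the embedding $E\to X$ is $2$-summing. Pietsch's domination theorem [7, Theorem 2.12] gives a finite measure $\varpi$ on $K$ with
$$\|h\|^2\le\int\langle h,k\rangle_E^2\,\varpi(dk)=:\langle Sh,h\rangle_E .$$
The operator $S$ is positive and of trace class. Let $\sigma_1^2\ge\sigma_2^2\ge\dots$ be its eigenvalues. For $k\ge0$, let $E_k$ be the span of the eigenvectors with indices in $[2^k,2^{k+1})$, and put $c_k=2^{k/2}\sigma_{2^k}$. Then $\sum_kc_k^2<\infty$. The component $h_k\in E_k$ of $h\in K$ satisfies $\|h_k\|\le2^{-k/2}c_k|h_k|$.

To define $\pi_jh$, discard the components with $k\ge j$. For $k<j$, let $\varrho\in\{1,\frac12,\dots,2^{-j}\}$ be minimal with $|h_k|\le\varrho$. Replace $h_k$ by a nearest point in a fixed $2^{k-j}\varrho$-net of the $\varrho$-ball of $(E_k,|\cdot|)$. Volume comparison gives
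$$\log\#T_j\le\sum_{k<j}\big(\log(j+1)+2^k\log(3\cdot2^{j-k})\big)\le C2^j .$$
Since $\varrho\le2|h_k|+2^{-j}$, we have
$$2^{j/2}\|h-\pi_jh\|\le\sum_k2^{-|j-k|/2}c_k\big(2|h_k|+2^{-j}\big).$$
Summing over $j\ge n$ and using the Cauchy–Schwarz inequality,
$$\tau_n\le C\Big(\sum_k2^{-(n-k)_+}c_k^2\Big)^{1/2}+C2^{-n}\to0 .\qquad∎$$

To obtain almost sure limits along all radii, we also need nets for the measures $\gamma_\varepsilon$. Let $\mathcal W$ be the $1$-Wasserstein distance for the norm of $X$, and put $\epsilon_j:=2^{-j(\omega+1)}$.

**Lemma A.4.** *There are sets $N_j\subset[0,1]$ with $0\in N_j$ and $\#N_j\le e^{C2^j}$ such that, for every $\varepsilon\in[0,1]$, some $r\in N_j$ satisfies $\mathcal W(\gamma_\varepsilon,\gamma_r)\le\epsilon_j$. If $\varepsilon\le\epsilon_j$, one can take $r=0$.*

*Proof.* The last assertion is clear. Let $\varphi(r)=-\log\mu_0(B_r(0))$. Bounding $\mathcal W$ by total variation gives
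$$\mathcal W(\gamma_r,\gamma_{r'})\le2\big(\varphi(r)-\varphi(r')\big)\quad(0<r<r'\le1).\tag{A.5}$$
In case (b), divide $[0,\varphi(\epsilon_j)]$ into intervals of length at most $\epsilon_j/2$. For each interval that meets $\varphi([\epsilon_j,1])$, choose one corresponding radius. This uses at most $e^{C(j+1)}$ radii.

In case (a), we show that
$$\mathcal W(\gamma_r,\gamma_{r'})\le C\sigma^{1/4},\qquad\sigma:=r'^2-r^2,$$
so that a uniform grid suffices. By log-concavity of $\mu_0$, the function $-\varphi$ is concave and nondecreasing. Hence $\tau\mapsto-\varphi(\sqrt\tau)$ is concave. Let $\lambda\ge0$ be its right derivative at $r^2$. Then
$$\mu_0(\|u\|^2<\tau)\le\mu_0(B_r(0))\,e^{\lambda(\tau-r^2)}\quad\text{for all }\tau\in\mathbb R.\tag{A.6}$$
If $\lambda\le\sigma^{-1/2}$, then (A.5) gives the bound $2\lambda\sigma\le2\sigma^{1/2}$.

Otherwise, put $a=\sigma^{1/4}$ and $\theta=c\lambda a$. Let $f$ be $1$-Lipschitz, $u\in B_r(0)$, and $v\in B_{r'}(0)$. From $\|u-v\|\le a+\|u-v\|^2/a$ and (2.4) we obtain
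$$\theta\big(f(u)-f(v)\big)\le\theta a+\lambda\Big(r'^2-\Big\|\frac{u+v}2\Big\|^2\Big).$$
Apply Lemma A.1 with $t=\frac12$ to $\mathbf 1_{B_r(0)}e^{\theta f}$ and $\mathbf 1_{B_{r'}(0)}e^{-\theta f}$. With $D=\int f\,d\gamma_r-\int f\,d\gamma_{r'}$, Jensen's inequality gives
$$\mu_0(B_r(0))\,e^{\theta D/2}\le e^{\theta a/2}\int_{B_{r'}(0)}e^{\lambda(r'^2-\|u\|^2)/2}\mu_0(du)\le2e^{\theta a/2+\lambda\sigma}\mu_0(B_r(0)).$$
The last step integrates the tail bound (A.6). Hence
$$D\le a+\frac{2(\lambda^{-1}\log2+\sigma)}{ca}\le\Big(1+\frac4c\Big)\sigma^{1/4}.$$
Kantorovich–Rubinstein duality finishes the proof. ∎

*Proof of Proposition 2.9.*

*Step 1: Regularity.* Fix $\xi$ and $R$, and put $Z_h=H(\xi+Rh)$. By (A.2) and a union bound, the random variable
$$Y:=\sup_j\ \max_{a\ne b\in T_j\cup T_{j+1}}\frac{|Z_a-Z_b|}{2^{j/2}\|a-b\|}$$
is integrable. Also $Z_{\pi_jh}\to Z_h$ almost surely for each $h\in K$. Telescoping gives
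$$|Z_h-Z_k|\le CY\big(\tau_n+2^{n/2}\|h-k\|\big)$$
for all $n$ and all $h,k$ in a countable dense subset of $K$. So $Z$ has a modification $\tilde Z$ that is a Bochner integrable random element of $C(K)$.

The conditional expectations $\mathbb E[\tilde Z\mid y_1,\dots,y_n]$ converge almost surely in $C(K)$, by vector-valued martingale convergence. At $h$, they differ from the $n$th partial sum of the series by $\mathbb E\Lambda(z^{>n})$. Here $z^{>n}$ is $F(\xi+Rh)$ with its first $n$ coordinates set to zero. Jensen's inequality and (A.2) give
$$-\kappa^2\|z^{>n}\|_2^2\le\mathbb E\Lambda(z^{>n})\le0 .$$
This tends to zero uniformly in $h$, because $F(\xi+RK)$ is compact in $\ell^2$. The partial sums are continuous in $h$, so they almost surely converge uniformly.

Thus each fixed $\xi$ is almost surely regular, and Fubini's theorem gives the first assertion. At regular points, the suprema defining $\Delta_{R,m}$ and $\Theta_R$ can be restricted to a fixed countable dense set $E_0\subset E$. In particular, they are measurable.

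*Step 2: Chaining.* Fix an integer $m\ge0$. Put $G=H^{[m]}$ and $d(u,v)=\kappa\|F(u)-F(v)\|_2$. For $j\ge1$ let
$$U_j=\{Ra:R\in\{1,\dots,2^j\},\ a\in T_j\cup T_{j-1}\}.$$
For $\xi,\xi'\in B_1(0)$ and a constant $A\ge1$, define
$$O_j(\xi,\xi')=\sum_{a,b\in U_j}\Big(|G(\xi+a)-G(\xi'+b)|-A2^{j/2}d(\xi+a,\xi'+b)\Big)_++\sum_{a\in U_j}\big(G(\xi+a)-A2^j\big)_+ .$$
The distances that occur are at most $C2^{j(\omega+1)}$. So (A.1) gives
$$\mathbb EO_j(\xi,\xi')\le e^{m+C2^j}\big(e^{-A^22^j/2}+e^{-A2^j}\big),$$
with $C$ independent of $A$, $\xi$, and $\xi'$.

For each $(r,r')\in N_j\times N_{j-1}$, fix an optimal coupling of $\gamma_r$ and $\gamma_{r'}$. Let $o_j$ be the sum of the integrals of $O_j$ against these couplings. If $A$ is large enough, then $\sum_j\mathbb Eo_j<\infty$. Hence $\sum_jo_j<\infty$ for almost every $y$.

For rational $\varepsilon\in[0,1]$, choose $r_j\in N_j$ as in Lemma A.4, with $r_j=0$ whenever $\varepsilon\le\epsilon_j$. Gluing the fixed couplings gives a Markov chain $(\xi_j)$, independent of $y$, with $\xi_j\sim\gamma_{r_j}$. Writing $\mathbb E'$ for expectation over this chain, we have
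$$\mathbb E'\|\xi_j-\xi_{j-1}\|\le2\epsilon_{j-1},\qquad\mathbb E'O_j(\xi_j,\xi_{j-1})\le o_j .$$
So $\xi_j$ converges almost surely to some $\xi\sim\gamma_\varepsilon$, and $\sum_j\|\xi_j-\xi\|<\infty$ almost surely.

For $R\in\mathbb N$ and $h\in E_0\cap RK$, put $h_j=R\,\pi_j(h/R)$. Given the chain, the expectations of $|G(\xi_j+h_j)-G(\xi+h)|$ over $y$ are summable by (A.1). By Fubini's theorem, for almost every $y$ we have $G(\xi_j+h_j)\to G(\xi+h)$ almost surely. This holds simultaneously for the countably many choices of $m,\varepsilon,R,h$.

Let $n\ge1$ and $R\le2^n$. All points $\xi_j+h_j$ have norm at most $CR$. Telescoping and Assumption 2.5 therefore give
$$|G(\xi+h)-G(\xi_n+h_n)|\le CR^{\omega+1}\tau_n+\sum_{j>n}\Big(CR^\omega2^{j/2}\|\xi_j-\xi_{j-1}\|+O_j(\xi_j,\xi_{j-1})\Big).\tag{A.7}$$
For fixed $R$, the right-hand side does not depend on $h$.

*Step 3: The first limit in (2.6).* If $\varepsilon\le\epsilon_n$, then $\xi_n=0$. Applying (A.7) with radius $\varepsilon$ and with radius $0$ gives
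$$\int\Delta_{R,m}\,d\gamma_\varepsilon\le CR^{\omega+1}\tau_n+\sum_{j>n}\big(CR^\omega2^{j/2}\epsilon_{j-1}+2o_j\big).$$
This extends from rational to all $\varepsilon\le\epsilon_n$ by monotone convergence, since $B_r(0)\uparrow B_\varepsilon(0)$ as $r\uparrow\varepsilon$. The right-hand side tends to zero as $n\to\infty$.

*Step 4: The second limit in (2.6).* Take $m=0$. For $h\in E_0$ of large norm, put $R=\lceil|h|\rceil$, and let $n=n(R)$ be the largest integer with $A2^n\le R^2/32$. Then $R\le2^n$ and $R\le C2^{n/2}$. By the definition of $O_n$,
$$G(\xi_n+h_n)\le R^2/32+O_n(\xi_n,\xi_{n-1}).$$
For large $R$, Lemma A.3 gives $CR^{\omega+1}\tau_n\le R^2/32$, and also $R^2/16\le|h|^2/8$. Since $H\le G$, inequality (A.7) shows that, for large $R_0\in\mathbb N$,
$$\Theta_{R_0}(\xi)\le\sum_{j\ge n(R_0)}\Big(C2^{j(\omega+1)/2}\|\xi_j-\xi_{j-1}\|+O_j(\xi_j,\xi_{j-1})\Big).$$
Consequently,
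$$\int\Theta_{R_0}\,d\gamma_\varepsilon\le\sum_{j\ge n(R_0)}\big(C2^{-j(\omega+1)/2}+o_j\big).$$
As in Step 3, this holds for all $\varepsilon\in[0,1]$. The right-hand side tends to zero as $R_0\to\infty$. ∎

*Proof of Corollary 2.7.* Let $H_n$ be the partial sums of $H$, with $H_0=0$, and put $G=\sup_nH_n$. The process $e^{H_n(u)}$ is a martingale, and $e^{\alpha H_n(u)-(\alpha-1)H_n(v)}$ is a submartingale. If $G(u)-G(v)>td$, then $H_n(u)>td+\max\{0,H_n(v)\}$ for some $n$. Using Doob's inequality in place of Markov's, the proof of Lemma A.2 shows that $G$ satisfies both bounds in (A.1) with $m=0$.

Steps 2 and 4 above, with $\varepsilon=0$, now give $G(h)\le\frac18|h|^2+1$ for all $h\in E_0$ of sufficiently large norm. Each $H_n$ is continuous. Hence $I_n(h)\ge\frac38|h|^2-1$ outside a bounded subset of $E$ that does not depend on $n$.

Since the sequence $I_n(0)$ is bounded, minimizers exist and lie in a common compact set $RK$. On every such set, $I_n\to I$ uniformly and $I$ is lower semicontinuous. So all cluster points minimize $I$, and Theorem 2.6 applies. ∎

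## Appendix B. Proofs of Section 3

We first treat the linearized likelihood. Write $\mathbf s=(s(y_k))_{k\le N}$.

**Lemma B.1.** *Suppose that $q>2$, or that $q=2$ and the score is not sub-Gaussian. For every $\delta>0$ there are a nondegenerate centered Gaussian measure $\gamma$ on some $\mathbb R^d$, a finite subset $V\ni0$ of its Cameron–Martin unit ball, and a $1$-Lipschitz mapping $g\colon\ell^q_d\to\ell^2_N$ such that $g(0)=0$, $g(\mathbb R^d)\subseteq\operatorname{conv}g(V)$, and*
$$\Big(\int\|v\|_q^q\,\gamma(dv)\Big)^{1/q}\le\delta,\qquad\mathbb E\max_{v\in V}\langle\mathbf s,g(v)\rangle=4 .$$

*Proof.* We may dilate $\gamma$ and $V$ by $a>0$ and replace $g$ by $b\,a\,g(\cdot/a)$ with $0<b\le1$. So it suffices to make the ratio of the expected maximum to the displayed moment arbitrarily large.

*The case $q=2$.* Let $\gamma$ be the standard Gaussian measure, so that the moment is $\sqrt d$. Let $V=\{0,v_1,\dots,v_N\}$ be a maximal $\frac12$-separated subset of the unit ball that contains $0$. Then $N\ge2^d-1$. Put
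$$g_k(v)=\pm\big(\tfrac14-\|v-v_k\|_2\big)_+,$$
with a common sign. The components are nonzero on disjoint sets, so $g$ is $1$-Lipschitz and has the required range. For one of the two signs, the expected maximum is at least $\frac18\mathbb E\max_{k<2^d}|s(y_k)|$.

Suppose that $\mathbb E\max_{k<2^d}|s(y_k)|\le C\sqrt d$ for all $d$. Markov's inequality and independence would give
$$\mathbb P\big[|s(y_1)|>2C\sqrt d\big]\le(2^d-1)^{-1}\quad\text{for all }d.$$
The score would then be sub-Gaussian, a contradiction. So the ratio is unbounded.

*The case $q>2$.* We use a tree of separated sets, as in the lower bounds of generic chaining [20]. Fix $n$, and take blocks of dimensions $d_i=64^i$, $i=1,\dots,n$. Under $\gamma$, let all coordinates be independent, with variance $d_i^{-2/q}$ in block $i$. The moment is then $C_qn^{1/q}$.

By the Gilbert–Varshamov bound, there is a set $\mathcal C_i\subseteq\{\pm1\}^{d_i}$ with at least $e^{d_i/8}$ elements and pairwise Hamming distances at least $d_i/4$. Put $r_i=(nd_i)^{-1/2}$. For $c\in\mathcal C_i$, let $v_{i,c}=r_id_i^{-1/q}c$, supported on block $i$. These vectors have $\ell^q$-norm $r_i$, mutual distances at least $r_i$, and Cameron–Martin norm $n^{-1/2}$.

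Let $V$ be the tree with root $0$ whose nodes at level $i$ are the sums $x=v_{1,c_1}+\dots+v_{i,c_i}$. It lies in the Cameron–Martin unit ball. For a node $x$ at level $i\ge1$, put
$$b_x(v)=\min\big\{r_i/4,\ (r_i/2-\|v-x\|_q)_+\big\}.$$
The balls $B_{r_i/2}(x)$ of siblings are disjoint, and they do not contain the parent. Since $r_{i+1}=r_i/8$, the balls of the children of $x$ lie in $B_{r_i/4}(x)$, where $b_x$ is constant. Hence the shells $\{0<b_x<r_i/4\}$ of all nodes are pairwise disjoint.

Let $g=\sum_xb_xe_x$ with orthonormal vectors $e_x$. At almost every point of any line segment, at most one $b_x$ has nonzero derivative along the segment. So $g$ is $1$-Lipschitz, and $g(0)=0$. If $x$ is the deepest node with $b_x(v)>0$, then $g(v)$ lies on the segment between $g(x)$ and the image of the parent of $x$. This proves the range condition.

Choose the $e_x$ with disjoint supports, each having $J_0$ equal positive entries. The variables $\langle\mathbf s,e_x\rangle$ are then independent and identically distributed, with mean zero and variance $\int s^2p>0$. Take $J_0$ large. By the central limit theorem and uniform integrability, the expected maximum over each family of siblings at level $i$ is at least $c_0\sqrt{d_i}$, where $c_0>0$ depends only on $p$. Choosing the best child at each level gives
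$$\mathbb E\max_{v\in V}\langle\mathbf s,g(v)\rangle\ge\sum_{i=1}^n\frac{r_i}4\,c_0\sqrt{d_i}=\frac{c_0}4\sqrt n .$$
The ratio is at least a constant times $n^{1/2-1/q}$, which is unbounded. ∎

*Proof of Proposition 3.1.* It suffices to obtain the other properties with $\operatorname{Lip}G$ bounded by a constant independent of $\delta$. Indeed, dilating the parameter space divides the Lipschitz constant and multiplies the first moment by the same factor.

First let $q\ge2$, and take $(\gamma,V,g)$ from Lemma B.1. For $J\in\mathbb N$, let $u=(u_1,\dots,u_J)$ have independent components with $J^{1/q}u_j\sim\gamma$. This leaves $\mathbb E\|u\|_q^q$ unchanged. Put
$$G(u)=\big(J^{-1}g(J^{1/2+1/q}u_j)\big)_{j\le J},\qquad V_J=J^{-1/2-1/q}\,V^J .$$
The set $V_J$ lies in the Cameron–Martin unit ball. By Hölder's inequality $G$ is $1$-Lipschitz, and $\sup\|G\|_2\le J^{-1/2}\sup\|g\|_2\to0$.

We show that (3.1) holds with probability tending to one as $J\to\infty$. We have
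$$\sup_{|a|\le t}|p(y-a)-p(y)+ap'(y)|\le\int_{-t}^t|p'(y-r)-p'(y)|\,dr .$$
The integral of the right-hand side over $y$ is $o(t)$, because $p'\in L^1$. Let $y^j\in\mathbb R^N$ be the data of the $j$th copy, let $\mathbf s^j$ be its score vector, and put $T=\operatorname{conv}g(V)$. Multiplying the $N$ independent factors of the likelihood shows that
$$R_j:=\sup_{z\in T}\big|e^{\Lambda(z/J,\,y^j)}-1-J^{-1}\langle\mathbf s^j,z\rangle\big|$$
satisfies $\mathbb ER_j=o(1/J)$.

The variables $Y_j=\max_{v\in V}\langle\mathbf s^j,g(v)\rangle$ are independent, identically distributed, and nonnegative, with mean $4$. Hence, in probability,
$$\sum_jR_j\to0,\qquad\frac1J\sum_jY_j\to4,\qquad\frac1J\max_jY_j\to0 .$$
For $0\le\tau\le1$, each component of $\tau G(u)$ lies in $T/J$. Since $\log(1+t)\le t$,
$$\sup_{u,\tau}\Lambda(\tau G(u),y)\le\sum_j(Y_j/J+R_j)\to4 .$$
Choosing a maximizing element of $V$ in each copy gives a point of $V_J$ at which the log-likelihood equals $\sum_j\log(1+t_j)$, with $|t_j-Y_j/J|\le R_j$. We have $\sum_jt_j\to4$ and $\sum_jt_j^2\to0$ in probability. So this log-likelihood also tends to $4$, and (3.1) follows.

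Finally, let $1<q<2$. Then the score is not sub-Gaussian, and we can take $(\gamma,V,G)$ from the case $q=2$. Let $r_1,\dots,r_d$ be the coordinate functions on $\{\pm1\}^d$, equipped with the uniform measure. The space $L^q(\{\pm1\}^d)$ is isometric to $\ell^q_{2^d}$. Define
$$\iota v=\sum_kv_kr_k,\qquad Pf=\Big(\int fr_k\Big)_{k\le d}.$$
Then $P\iota=\mathrm{id}$ and $\|\iota\|_{\ell^2\to L^q}\le1$. By duality and Khintchine's inequality in $L^{q/(q-1)}$, the norm $\|P\|_{L^q\to\ell^2}$ is bounded by a constant depending only on $q$.

Use the mapping $G\circ P$, the set $\iota V$, and the convolution of $\iota_*\gamma$ with a sufficiently small nondegenerate centered Gaussian measure. The convolution does not increase Cameron–Martin norms, so all required properties carry over. ∎
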